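\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{fullpage}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{An Analysis of Risk in Multi-Issue Final-Offer Arbitration with Symmetric Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what determines the variability of the award in zero-sum whole-package final-offer arbitration under Euclidean distance, when the players may have to randomize. Let the arbiter's opinion $\bxi\in\R^d$ have any distribution that is symmetric about the origin and gives no mass to hyperplanes. Let $w$ be the supremum of $tP(|\be\cdot\bxi|>t)$ over $t>0$ and unit vectors $\be$. We show that optimal mixed strategies with integrable net offers exist exactly when $w<\infty$. In that case, for any $d$ and any unit vector of issue weights, the standard deviation of the award in every equilibrium lies between $3w/20$ and $20w$. For a normal prior, risk is therefore governed by the largest eigenvalue of the covariance matrix, and it persists even when the arbiter's view of the net settlement is almost certain.
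\end{abstract}

\section{Introduction}
In \textit{Final-Offer Arbitration (FOA)} each of two parties proposes a settlement and an arbiter imposes one of the two proposals. \citet{stevens1966} recommended the procedure because it is risky: parties who dislike an uncertain award have a reason to settle on their own. When several issues are disputed, the arbiter may rule \textit{Issue-by-Issue (IBI)} or may be required to adopt one \textit{Whole Package (WP)}. To choose between these rules one would like to know how much risk each of them creates.

\citet{crawford1979} treated an arbiter whose opinion is known, in which case a single-issue award carries no risk. \citet{brams1983} modeled an uncertain arbiter by a zero-sum game, and found necessary and sufficient conditions for a pure equilibrium with one issue. These conditions can fail. Mixed strategies have been studied for particular single-issue distributions by Brams and Merrill themselves, \citet{kilgour1994} and \citet{mazalov2005}. For several issues, \citet{wittman1986} gave conditions for an equilibrium to exist, and \citet{mazalov2008} found pure equilibria in two non-zero-sum games on the plane. On the empirical side, \citet{kong} estimate that FOA produces more variable awards than conventional arbitration.

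The work closest to ours is that of \citet{powers2015}. He solved the whole-package game for two positively correlated issues with a normal prior and Euclidean distance. The optimal strategies there are pure, and they give
\begin{equation}\label{eqPowers}
\Var(\text{award})=\frac{\pi}{2}\Var(\text{net value of the arbiter's fair settlement}).
\end{equation}
He argued from this solution that whole-package arbitration induces reasonable offers and is riskier than issue-by-issue arbitration. His thesis \citep{powers2016} studies pure strategies in further multi-issue models.

Formula (\ref{eqPowers}) suggests that the parties are exposed only to their uncertainty about the \emph{total}. Suppose, however, that they know almost exactly what total the arbiter considers fair, but not how it should be divided between wages and benefits. Does the risk disappear? More generally, which feature of the prior determines the risk? The question cannot be answered within pure strategies, and we know of no earlier general two-sided estimate for mixed equilibria, even with one issue.

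We answer it up to absolute constants, for any number of issues and every centrally symmetric prior that gives no mass to hyperplanes. The risk is set by the direction in which the arbiter is least predictable, \emph{whether or not the parties care about that direction}. Unpredictability must be measured by the weak $L^1$ norm, and the same quantity decides whether optimal strategies with integrable net offers exist when offers are unrestricted.

For normal priors we then return to Powers' two conclusions. Whatever the number of issues and their correlations, every optimal offer lies within $16\sigma$ of the mean, where $\sigma^2$ is the largest eigenvalue of the covariance matrix. Issue-by-issue arbitration is never riskier than whole-package arbitration by more than a constant factor, while the reverse ratio is unbounded.

\section{Multi-Issue Final-Offer Arbitration}
We use the model of \citet{powers2015}, with $d\ge1$ issues and a more general prior. A settlement is a vector $\bb\in\R^d$. Its net value, paid by Player I to Player II, is
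$$x_\bb=\bu\cdot\bb,$$
where $\bu$ is a vector of issue weights. We normalize $|\bu|=1$, where $|\cdot|$ is the Euclidean norm. For other weights all awards are multiplied by $|\bu|$, which is $\sqrt2$ in Powers' game. Offers may be anywhere in $\R^d$.

The arbiter draws a fair settlement $\bxi$ from a commonly known prior and selects the offer nearest to it in Euclidean distance. Except in Example~\ref{exAsym}, we assume that the prior is \textit{admissible}: $\bxi$ and $-\bxi$ have the same distribution, and every affine hyperplane has probability zero. Every even density is admissible. Define
\begin{equation}\label{eqw}
T(t)=\sup_{|\be|=1}P(\be\cdot\bxi>t),\qquad
w=\sup_{t>0}2tT(t)=\sup_{|\be|=1}\ \sup_{t>0}\ tP(|\be\cdot\bxi|>t).
\end{equation}
Then $T$ is nonincreasing, $T(0)=\frac12$ and $0<w\le\infty$. We call $w$ the \textit{width} of the prior.

We write Player I's offer as $-\ba$ and Player II's as $\bb$. Thus $x_\ba$ and $x_\bb$ are the players' \textit{demands}, each measured in that player's own favor. If $\ba+\bb\ne\bz$, Player II's offer is selected with probability
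\begin{equation}\label{eqp}
p(\bb,\ba)=P\big(|\bxi-\bb|<|\bxi+\ba|\big)=P\big(2(\ba+\bb)\cdot\bxi>|\bb|^2-|\ba|^2\big).
\end{equation}
If $\ba+\bb=\bz$, the offers coincide and we set $p(\bb,\ba)=\frac12$. Admissibility gives $p(\bb,\ba)+p(\ba,\bb)=1$. The \textit{award} $W$ is $x_\bb$ or $-x_\ba$, according to which offer is selected. Its expectation is
\begin{equation}\label{eqA}
A(\bb,\ba)=x_\bb\,p(\bb,\ba)-x_\ba\,p(\ba,\bb)=(x_\ba+x_\bb)\,p(\bb,\ba)-x_\ba .
\end{equation}
We have $A(\bb,\ba)=-A(\ba,\bb)$. The function $A$ is continuous, because $p$ is continuous where $\ba+\bb\neq\bz$, and the factor $x_\ba+x_\bb$ vanishes elsewhere.

A \textit{mixed strategy} is a Borel probability measure $\mu$ on $\R^d$ with $\int|x_\ba|\,d\mu(\ba)<\infty$. This condition ensures that all expected payoffs exist. For Player I, $\mu$ is the distribution of $\ba$, the negative of the offer. The two offers and $\bxi$ are drawn independently. We write
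$$m_\mu=\int x_\ba\,d\mu(\ba)$$
for the expected demand. The payoff to an opponent who plays $\bb$ against $\mu$ is
\begin{equation}\label{eqg}
g_\mu(\bb)=\int A(\bb,\ba)\,d\mu(\ba)=\int(x_\ba+x_\bb)\,p(\bb,\ba)\,d\mu(\ba)-m_\mu .
\end{equation}
By dominated convergence $g_\mu$ is continuous. We call $\mu$ \textit{optimal} if $g_\mu\le0$ on $\R^d$. Finally, let $H=\{\ba:x_\ba\ge0\}$ be the half-space of nonnegative demands.

\section{Properties of Multi-Issue FOA under Symmetric Priors}
We begin with the usual description of equilibria in a symmetric zero-sum game.

\begin{lemma}\label{lemEq}
A pair $(\mu,\nu)$ of mixed strategies is an equilibrium if and only if both are optimal. In that case the expected award is zero, $g_\mu=0$ on the support of $\nu$, and $g_\nu=0$ on the support of $\mu$.
\end{lemma}
\begin{proof}
Either player obtains zero by copying the other's strategy. An equilibrium therefore has payoff zero, and the absence of profitable pure deviations says that $g_\mu\le0$ and $g_\nu\le0$.

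Conversely, suppose that these inequalities hold. The payoff $\int g_\mu\,d\nu=-\int g_\nu\,d\mu$ is both nonpositive and nonnegative. Hence it is zero and the pair is an equilibrium. The statements about supports follow from continuity.
\end{proof}

The next property is that \textbf{the more extreme offer tends to lose}, at a rate independent of the number of issues.

\begin{lemma}\label{lemExtreme}
If $|\bb|\ge|\ba|$, then $p(\bb,\ba)\le T\big(\frac{|\bb|-|\ba|}{2}\big)\le\frac12$. If $|\bb|>|\ba|$, then also
$$p(\bb,\ba)\le\frac{w}{|\bb|-|\ba|}.$$
\end{lemma}
\begin{proof}
The case $\ba+\bb=\bz$ is immediate. Otherwise divide the inequality in (\ref{eqp}) by $2|\ba+\bb|$ and use $|\ba+\bb|\le|\ba|+|\bb|$. The last assertion follows from (\ref{eqw}).
\end{proof}

A single offer can have almost no chance against a suitably chosen opposing offer. We can, however, bound from below the combined chances of two offers.

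\begin{lemma}\label{lemPair}
For all $\ba,\bb,\bb'\in\R^d$,
$$p(\bb,\ba)+p(\bb',\ba)\ge P\big(2(\bb-\bb')\cdot\bxi>|\bb|^2+|\bb'|^2\big).$$
\end{lemma}
\begin{proof}
Put
$$Y=2(\ba+\bb)\cdot\bxi+|\ba|^2-|\bb|^2,\qquad Y'=-2(\ba+\bb')\cdot\bxi+|\ba|^2-|\bb'|^2 .$$
Then $p(\bb,\ba)\ge P(Y>0)$, and by symmetry of the prior $p(\bb',\ba)\ge P(Y'>0)$. These inequalities also hold for coinciding offers, since the corresponding variable is then zero. Now
$$Y+Y'=2(\bb-\bb')\cdot\bxi-|\bb|^2-|\bb'|^2+2|\ba|^2 .$$
On the event in the statement this sum is positive, so at least one of $Y,Y'$ is positive.
\end{proof}

The right side of this inequality does not involve $\ba$. A player can thus exploit uncertainty in any direction, whatever the opponent does, and the opponent can break even only by making substantial demands.

\begin{lemma}\label{lemLower}
If $\mu$ is optimal, then $\int\max\{x_\ba,0\}\,d\mu(\ba)\ge\frac{3}{20}w$.
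\end{lemma}
\begin{proof}
Call the integral $m^+$. By (\ref{eqA}) and optimality, every $\bb$ satisfies
\begin{equation}\label{eqDev}
x_\bb\int p(\bb,\ba)\,d\mu(\ba)\le\int x_\ba\,p(\ba,\bb)\,d\mu(\ba)\le m^+ .
\end{equation}
Fix $t>0$ and a unit vector $\be$, and let
$$\bb=\frac{2t}{5}(2\bu+\be),\qquad \bb'=\frac{2t}{5}(2\bu-\be).$$
Both demands are positive, and
$$\frac1{x_\bb}+\frac1{x_{\bb'}}=\frac{10}{t\big(4-(\bu\cdot\be)^2\big)}\le\frac{10}{3t}.$$
Since $\bb-\bb'=\frac{4t}{5}\be$ and $|\bb|^2+|\bb'|^2=\frac{8t^2}{5}$, the event in Lemma~\ref{lemPair} is $\{\be\cdot\bxi>t\}$. Integrating that lemma against $\mu$ and applying (\ref{eqDev}) twice gives $P(\be\cdot\bxi>t)\le 10m^+/(3t)$. Taking suprema, $w\le20m^+/3$.
\end{proof}

\section{Existence of Optimal Strategies}
The minimax theorem supplies optimal strategies when offers are confined to a compact set. We must rule out that these strategies run off to infinity as the set grows. To do so we undercut the most extreme offer in the support. This device is familiar from Bertrand price competition. Here we need a quantitative version that allows for the arbiter's randomness.

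\begin{lemma}\label{lemUndercut}
Suppose $w<\infty$. Let $\mu$ have compact support in $H$, and let $\bb_0$ be a point of the support with the largest norm $R$. If $g_\mu(\bb_0)=0$ and $g_\mu(\frac23R\bu)\le0$, then $m_\mu\le20w$.
\end{lemma}
\begin{proof}
Rescale the offers and the prior so that $w=1$. Since $m_\mu\le R$, we may assume $R>20$. Put $t=\frac23R$. For $\ba$ in the support write
$$x=x_\ba,\qquad r=|\ba|,\qquad p=p(\bb_0,\ba),\qquad p'=p(t\bu,\ba),$$
so that $0\le x\le r\le R$. We claim that
\begin{equation}\label{eqClaim}
(x+t)p'\ge\frac43(x+R)p-\frac{20}{3}.
\end{equation}
In each of the following cases the bounds on $p$ and $p'$ come from Lemma~\ref{lemExtreme}.

\noindent{\bf Case 1:} $r<\frac23R$. Here $p\le3/R$ and $x+R\le\frac53R$, so the right side of (\ref{eqClaim}) is at most zero.

\noindent{\bf Case 2:} $\frac23R\le r\le\frac56R$. Here $p\le6/R$ and $p'\ge\frac12$. Since $x+t\ge\frac23(x+R)$,
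$$\frac43(x+R)p-(x+t)p'\le(x+R)\left(\frac8R-\frac13\right)\le\max\left\{0,\,16-\frac{2R}{3}\right\}<\frac{20}3 .$$

\noindent{\bf Case 3:} $r>\frac56R$. Here $p\le\frac12$ and $p'\ge1-6/R>\frac23$. Hence
$$(x+t)p'\ge\frac23x+\frac{2R}{3}\left(1-\frac6R\right)=\frac23(x+R)-4\ge\frac43(x+R)p-4 .$$

This proves (\ref{eqClaim}). By (\ref{eqg}), the hypotheses and $x_{\bb_0}\le R$,
\begin{equation}\label{eqTwo}
\int(x+t)p'\,d\mu\le m_\mu\le\int(x+R)p\,d\mu .
\end{equation}
Integrating (\ref{eqClaim}) now gives $m_\mu\ge\frac43m_\mu-\frac{20}3$, that is, $m_\mu\le20$.
\end{proof}

A bound on the expected demand also controls the components of an offer that do not affect its value.

\begin{lemma}\label{lemTail}
If $\mu$ is supported in $H$, $t>0$ and $g_\mu(t\bu)\le0$, then $\mu(|\ba|\ge t)\le2m_\mu/t$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemExtreme}, $p(t\bu,\ba)\ge\frac12$ when $|\ba|\ge t$. Thus
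$$m_\mu\ge\int(x_\ba+t)\,p(t\bu,\ba)\,d\mu(\ba)\ge\frac t2\,\mu(|\ba|\ge t).\qedhere$$
\end{proof}

\begin{theorem}\label{thmExist}
For an admissible prior, an optimal mixed strategy exists if and only if $w<\infty$. Every optimal strategy is supported in $H$.
\end{theorem}
\begin{proof}
Lemma~\ref{lemLower} shows that $w<\infty$ is necessary. Suppose then that $w<\infty$, and let $H_n=\{\ba\in H:|\ba|\le n\}$. A game with compact metric strategy spaces and continuous payoffs has a mixed equilibrium \citep{glicksberg1952}. Arguing as in Lemma~\ref{lemEq}, we obtain $\mu_n$ on $H_n$ such that $g_{\mu_n}\le0$ on $H_n$, with equality on the support of $\mu_n$.

Lemmas~\ref{lemUndercut} and~\ref{lemTail} give $m_{\mu_n}\le20w$ and $\mu_n(|\ba|\ge t)\le40w/t$ for $0<t\le n$. The latter bound is trivial for $t>n$. The sequence is therefore tight, and a subsequence converges weakly to a probability measure $\mu$ on $H$. Since $x_\ba$ is continuous and nonnegative on $H$, we have $m_\mu\le20w$, so $\mu$ is a mixed strategy.

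Fix $\bb\in H$. The continuous function $A(\bb,\cdot)$ is bounded on $H$. Indeed, the first term in (\ref{eqA}) lies in $[0,x_\bb]$. The nonnegative term $x_\ba p(\ba,\bb)$ is at most $2|\bb|$ when $|\ba|\le2|\bb|$, and otherwise it is at most $w|\ba|/(|\ba|-|\bb|)\le2w$. Passing to the limit gives $g_\mu(\bb)\le0$.

If $\bb\notin H$ and $\ba\in H$, then $A(\bb,\ba)$ is a convex combination of $x_\bb<0$ and $-x_\ba\le0$. So $g_\mu(\bb)\le0$ here too, and $\mu$ is optimal. By Lemma~\ref{lemLower}, $x_\ba>0$ with positive $\mu$-probability, and therefore $g_\mu(\bb)<0$ for all $\bb\notin H$. By Lemma~\ref{lemEq}, no such $\bb$ lies in the support of any optimal strategy.
\end{proof}

\section{Variability of Whole-Package Outcomes}
The variance of the award might be expected to depend on the whole distribution of the offers. In equilibrium it depends only on the two expected demands.

\begin{lemma}\label{lemVar}
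In every equilibrium $(\mu,\nu)$, $\Var(W)=m_\mu m_\nu$.
\end{lemma}
\begin{proof}
Let $\ba\sim\mu$ and $\bb\sim\nu$ be independent. Their demands are nonnegative by Theorem~\ref{thmExist}, so all the integrations below are justified by Tonelli's theorem. By Lemma~\ref{lemEq}, each $\bb$ in the support of $\nu$ satisfies
$$x_\bb\int p(\bb,\ba)\,d\mu(\ba)=\int x_\ba\,p(\ba,\bb)\,d\mu(\ba).$$
Multiply by $x_\bb$ and integrate against $\nu$. This, and the same argument for the other player, give
$$E\big[x_\bb^2\,p(\bb,\ba)\big]=E\big[x_\ba x_\bb\,p(\ba,\bb)\big],\qquad
E\big[x_\ba^2\,p(\ba,\bb)\big]=E\big[x_\ba x_\bb\,p(\bb,\ba)\big].$$
The left sides add up to $E(W^2)$ and the right sides to $E(x_\ba x_\bb)=m_\mu m_\nu$. Finally, $E(W)=0$.
\end{proof}

Lemma~\ref{lemUndercut} requires a most extreme offer. We treat separately the optimal strategies that have none.

\begin{lemma}\label{lemUnbounded}
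If $\mu$ is optimal and has unbounded support, then
$$m_\mu\le\limsup_{R\to\infty}R\,T(R/4)\le2w.$$
\end{lemma}
\begin{proof}
By Theorem~\ref{thmExist} and Lemma~\ref{lemLower}, $w<\infty$, $\mu$ is supported in $H$, and $m_\mu>0$. Let $\bb$ be in the support, with $|\bb|=R>0$. Then $g_\mu(\bb)=0$, and $p(\bb,\ba)\le T(R/4)$ whenever $|\ba|<R/2$. Hence (\ref{eqg}) gives
\begin{equation}\label{eqFar}
m_\mu\le\epsilon(R)+x_\bb\big[\mu(|\ba|\ge R/2)+T(R/4)\big],
\end{equation}
where
$$\epsilon(R)=\int_{|\ba|\ge R/2}x_\ba\,d\mu(\ba)+m_\mu T(R/4)\longrightarrow0\quad\text{as }R\to\infty .$$
By Lemma~\ref{lemTail} and (\ref{eqw}), the bracket in (\ref{eqFar}) is at most $(4m_\mu+2w)/R$. Consequently there is a $\gamma>0$ such that $x_\bb\ge\gamma|\bb|$ at all sufficiently distant points of the support.

Since the demand is integrable, it follows that $\int|\ba|\,d\mu<\infty$, and so $R\,\mu(|\ba|\ge R/2)\to0$. Now use $x_\bb\le R$ in (\ref{eqFar}), and let $\bb$ tend to infinity within the support.
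\end{proof}

We can now state our main theorem.

\begin{theorem}\label{thmMain}
Let $d\ge1$, let $\bu$ be any unit vector, and let the prior be admissible with width $w<\infty$. Then the whole-package game has an equilibrium, and in every equilibrium
\begin{equation}\label{eqMain}
\frac{3}{20}\,w\le\sqrt{\Var(W)}\le20\,w .
\end{equation}
Every optimal strategy $\mu$ satisfies $\frac3{20}w\le m_\mu\le20w$, and $\mu(|\ba|\ge t)\le40w/t$ for all $t>0$. If $tT(t)\to0$ as $t\to\infty$, then every optimal strategy has bounded support.
\end{theorem}
\begin{proof}
Existence is Theorem~\ref{thmExist}. An optimal $\mu$ is supported in $H$, so Lemma~\ref{lemLower} gives $m_\mu\ge\frac3{20}w$. If its support is bounded, Lemmas~\ref{lemEq} and~\ref{lemUndercut} give $m_\mu\le20w$. Otherwise Lemma~\ref{lemUnbounded} gives $m_\mu\le2w$. When $tT(t)\to0$ that lemma would give $m_\mu\le0$, so the support must be bounded. The remaining assertions follow from Lemmas~\ref{lemVar} and~\ref{lemTail}.
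\end{proof}

The weights $\bu$ do not appear in (\ref{eqMain}). In particular, adding to the package an issue of weight zero, on which the arbiter is sufficiently unpredictable, makes the award as risky as one likes.

We have not optimized the constants. The first example below shows that they cannot be made equal, and the second that the symmetry assumption cannot be removed. In both, $d=1$ and $\bu=1$.

\begin{example}
The pure demand $1$ is optimal when $(1+b)P\big(\xi>\frac{b-1}{2}\big)\le1$ for all $b\ge0$, and if both players use it then $\Var(W)=1$. Substitution shows that this condition holds for the two symmetric priors
$$P(|\xi|>y)=\frac1{1+y}\quad(y\ge0),\qquad P(|\xi|>y)=\frac{1-2y}{1-y}\quad(0\le y\le\tfrac12).$$
Their widths are $1$ and $3-2\sqrt2$. The first prior has $E|\xi|=\infty$, so the width in (\ref{eqMain}) cannot be replaced by a mean absolute deviation or a standard deviation.
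\end{example}

\begin{example}\label{exAsym}
Let $P(\xi>y)=1/(2+2y)$ for $y\ge-\frac12$. This asymmetric prior has $\sup_t tP(|\xi|>t)=\frac12$. For offers $-a$ and $b$ with $a,b\ge0$, the expected award is
$$\frac{(a-1)(a-b)}{2+b-a}\quad\text{if }a\le b+1,\qquad\qquad b\quad\text{if }a>b+1 .$$
The demand $a=1$ thus yields zero against every $b\ge0$, and it yields less against $b<0$.

Fix $n$. Let $\nu$ put mass $q_k=2^{-k}/20$ at $2^k$ for $1\le k\le n$, mass $3\sum_kq_k\frac{2^k-1}{2^k+1}$ at $\frac12$, and the remaining mass at $1$. The function $f(a)=\int\frac{a-b}{2+b-a}\,d\nu(b)$ is increasing on $[0,\frac32]$, and $f(1)=0$. On this interval the expected award against $\nu$ is $(a-1)f(a)\ge0$.

For $a>\frac32$ the offers $\frac12$ and $1$ each yield at least $\frac16$. The offer $2^k$ yields at least $0$ if $2^k\le a$, and at least $-a$ otherwise. The expected award is therefore at least
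$$\frac{19}{20}\cdot\frac16-a\sum_{2^k>a}q_k\ge\frac{19}{120}-\frac1{10}>0 .$$
For $a<0$ both offers are positive. Hence $a=1$ and $\nu$ form an equilibrium with expected award zero. In it $E(W^2\mid b)=b$, so $\Var(W)\ge n/20$. This single prior has equilibria with arbitrarily large variance.
\end{example}

\section{Optimal Strategies under a Normal Prior}
For the rest of the paper let $\bxi\sim N(\bz,\bS)$, where $\bS$ is positive definite with largest eigenvalue $\sigma^2$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Then $T(t)=\Phi(-t/\sigma)$ for $t\ge0$, and
$$w=\sigma\max_{t>0}2t\Phi(-t)=(0.3399\ldots)\,\sigma,$$
which lies between $\sigma/3$ and $7\sigma/20$.

\begin{theorem}\label{thmNormal}
Under a normal prior an equilibrium exists, and every equilibrium satisfies
$$\frac{\sigma}{20}\le\sqrt{\Var(W)}\le7\sigma .$$
Every offer in the support of an optimal strategy has norm less than $16\sigma$.
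\end{theorem}
\begin{proof}
Only the last assertion does not follow at once from Theorem~\ref{thmMain}. Scale so that $\sigma=1$, and let $\mu$ be optimal. By that theorem $m=m_\mu\ge\frac1{20}$ and the support is bounded. Let $\bb_0$ be a point of the support with the largest norm $R$, and suppose $R\ge16$. We use the notation in the proof of Lemma~\ref{lemUndercut}, but now take $t=0.55R$. Put $\delta=(R-t)/2=0.225R$. We claim that
\begin{equation}\label{eqDouble}
p'\ge2p-2\Phi(-\delta).
\end{equation}
If $r<t$, then $p\le\Phi(-\delta)$ and the claim is clear. If $r\ge t$, put $y=(R-r)/2\ge0$. Lemma~\ref{lemExtreme} gives $p\le\Phi(-y)$ and $p'\ge\Phi(\delta-y)$. Since $\log\Phi$ is concave,
$$\frac{\Phi(\delta-y)}{\Phi(-y)}\ge\frac{\Phi(\delta)}{\Phi(0)}=2-2\Phi(-\delta),$$
which implies (\ref{eqDouble}).

The inequalities (\ref{eqTwo}) hold for the present $t$, because $\mu$ is optimal. Together with $x+t\ge0.55(x+R)$ and (\ref{eqDouble}), they yield
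$$m\ge1.1\big(m-(m+R)\Phi(-\delta)\big).$$
Rearranging, and using $m\ge\frac1{20}$ and $\Phi(-\delta)\le\phi(\delta)/\delta$, we get
$$1\le11\,\frac{1+20R}{0.225R}\,\phi(0.225R)\le11\cdot90\cdot\phi(3.6)<0.61,$$
a contradiction.
\end{proof}

The radius does not depend on $d$, although the arbiter's own fair settlement can have norm of order $\sigma\sqrt d$. In this sense the optimal offers are moderate for every covariance matrix. The optimal strategies also remain optimal if, as in Powers' model, offers are confined to a compact set, provided that it contains this ball.

Let $s^2=\bu^{T}\bS\bu$ be the variance of the net value of the fair settlement. For two positively correlated issues of equal weight,
$$\tfrac12\sigma^2\le\tfrac12\operatorname{tr}\bS\le s^2\le\sigma^2 .$$
This explains why the role of $\sigma$ is invisible in (\ref{eqPowers}). When $s$ is much smaller than $\sigma$, that formula fails by an arbitrarily large factor. The next result shows that optimal play can then be very far from pure.

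\begin{theorem}\label{thmAtoms}
Suppose that the prior is normal and $\bS\bu=s^2\bu$. Then every optimal strategy $\mu$ satisfies $x_{\ba_0}\,\mu(\{\ba_0\})\le\sqrt{2\pi}\,s$ for all $\ba_0$. Its support contains more than $\sigma/(51s)$ points.
\end{theorem}
\begin{proof}
We may assume $x_0=x_{\ba_0}>0$ and $\mu(\{\ba_0\})>0$. The orthogonal map $J=2\bu\bu^T-I$ preserves $\bu$ and the prior, so the image of $\mu$ under $J$ is also optimal. By Lemma~\ref{lemEq}, $g_\mu$ attains its maximum at $\bb=J\ba_0$.

For $|\tau|<x_0/2$ and $\ba\in H$ define
$$S=x_\ba+x_0+\tau,\qquad N=\sqrt{(\ba+\bb+\tau\bu)^T\bS(\ba+\bb+\tau\bu)},\qquad z=\frac{|\ba|^2-|\bb+\tau\bu|^2}{2N}.$$
Then $g_\mu(\bb+\tau\bu)=\int S\,\Phi(z)\,d\mu-m_\mu$. Since $\bu$ is an eigenvector, $N^2-s^2S^2$ is nonnegative and independent of $\tau$. Thus $\theta=sS/N$ lies in $(0,1]$, and
$$\frac{\partial}{\partial\tau}\big[S\,\Phi(z)\big]=\Phi(z)-\theta^2z\phi(z)-\frac{x_0+\tau}{s}\,\theta\,\phi(z).$$
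This expression is uniformly bounded, so we may differentiate under the integral. The derivative vanishes at $\tau=0$, which gives
$$\frac{x_0}{s}\int\theta\,\phi(z)\,d\mu=\int\big(\Phi(z)-\theta^2z\phi(z)\big)\,d\mu\le1 .$$
For the inequality, the integrand is at most $\Phi(z)$ when $z\ge0$, and at most $\frac12+\phi(1)<1$ when $z<0$.

At $\ba=\ba_0$ we have $|\ba|=|\bb|$ and $\ba+\bb=2x_0\bu$, so $z=0$ and $\theta=1$. Hence $x_0\,\mu(\{\ba_0\})\,\phi(0)\le s$, which is the first assertion. If the support has $n<\infty$ points, summing over them gives $\sigma/20\le m_\mu\le n\sqrt{2\pi}\,s$. Since $20\sqrt{2\pi}<51$, the second assertion follows.
\end{proof}

With two issues of equal weight and equal variance and with correlation $\rho<0$, an optimal player must therefore use more than $\frac1{51}\sqrt{(1-\rho)/(1+\rho)}$ different offers. This number tends to infinity as $\rho\to-1$.

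\section{Comparison with Issue-by-Issue Outcomes}
Let $\sigma_i^2$ and $\rho_{ij}$ be the variances and correlations of the normal prior. Under issue-by-issue rules the optimal offers on issue $i$ are $\pm\sigma_i\sqrt{\pi/2}$ \citep{brams1983}. The resulting award is
$$W_{IBI}=\sqrt{\frac\pi2}\ \sum_iu_i\sigma_i\sign(\xi_i).$$
The formula $E(\sign\xi_i\sign\xi_j)=\frac2\pi\arcsin\rho_{ij}$ of \citet{sheppard1899} gives
\begin{equation}\label{eqIBI}
\Var(W_{IBI})=\sum_{i,j}u_iu_j\sigma_i\sigma_j\arcsin\rho_{ij}.
\end{equation}
The issue-by-issue variance in \citet[Theorem 6.1]{powers2015} consists of the diagonal terms of (\ref{eqIBI}). That is the correct value if each issue is decided by an independent draw. When a single opinion $\bxi$ decides all issues, as here, the other terms must be included.

\begin{theorem}\label{thmCompare}
For every nondegenerate normal prior, every unit vector of weights and every whole-package equilibrium,
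$$\sqrt{\Var(W_{IBI})}\le\sqrt{\frac\pi2}\,\sigma\le26\sqrt{\Var(W)} .$$
The ratio $\Var(W)/\Var(W_{IBI})$ is unbounded already for two issues of equal weight. For $d$ independent issues of equal weight it can be at least $d/(400\pi)$.
\end{theorem}
\begin{proof}
We expand the arcsine entrywise, as in \citet{nesterov1998}. Write $\arcsin y=\sum_{k\ge0}c_ky^{2k+1}$, where $c_k>0$ and $\sum_kc_k=\pi/2$. Let $C_k$ be the matrix with entries $\rho_{ij}^{2k}$, all entries of $C_0$ being $1$, and let $\circ$ denote the entrywise product.

By the Schur product theorem, entrywise products of positive semidefinite matrices are positive semidefinite. Thus $C_k$ is positive semidefinite, and so is
$$(\sigma^2I-\bS)\circ C_k=\sigma^2I-\bS\circ C_k .$$
By (\ref{eqIBI}),
$$\Var(W_{IBI})=\sum_kc_k\,\bu^T(\bS\circ C_k)\bu\le\frac\pi2\sigma^2 .$$
The second inequality of the theorem follows from Theorem~\ref{thmNormal}, since $20\sqrt{\pi/2}<26$.

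For two issues of equal weight, unit variance and correlation $\rho<0$, we have $\sigma^2=1-\rho$. Hence
$$\Var(W)\ge\frac{1-\rho}{400},\qquad\Var(W_{IBI})=\frac\pi2+\arcsin\rho,$$
and the ratio tends to infinity as $\rho\to-1$.

Finally, take $d$ independent issues of equal weight with variances $1,\frac1d,\dots,\frac1d$. Then $\Var(W)\ge\frac1{400}$, while $\Var(W_{IBI})\le\pi/d$.
\end{proof}

\section{Conclusions}
For symmetric priors that give no mass to hyperplanes, we have determined the risk of whole-package arbitration under Euclidean distance up to absolute constants, without solving the game. The variance of the award equals the product of the two expected demands, and each expected demand is comparable to the width of the prior. Whole-package arbitration thus turns uncertainty about the composition of a fair settlement into uncertainty about the amount paid. With a normal prior it does so while keeping all optimal offers in a ball whose radius is independent of the number of issues.

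The best constants remain open. In the normal case we suspect that $\Var(W)\le\frac\pi2\sigma^2$, which would be sharp for a single issue, but we have proved only $\Var(W)\le49\sigma^2$. It would also be useful to know what replaces the width when the prior is asymmetric, or when the arbiter uses a non-Euclidean distance.

\end{document}
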